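\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\nub}{\bar\nu}

\begin{document}

\title{An arcsine law for the value of foreseeing the clock in time-changed forward-backward stochastic control with L\'evy noise}
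\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a controlled forward-backward system with L\'evy noise, time-changed by the inverse of an $\alpha$-stable subordinator, whose controller sees the random clock a length $\delta$ of calendar time ahead. The coefficients are Lipschitz and time-homogeneous, the controls and cost data are bounded, and the backward equation is scalar and satisfies a comparison condition. If the problem without time change is ergodic, then for $\delta=\theta T$ and horizon $T\to\infty$ the centred value converges to an explicit average over the generalized arcsine law. Under exponential ergodicity the error is $O(\delta^{-\alpha})$, uniformly in $T\geq\delta\geq1$. For additive costs whose long-run value is differentiable and nonlinear in the weight of the terminal cost, it follows that a window $o(T)$ is asymptotically worthless, and that no window $\theta T$ with $\theta<1$ is as good as the whole clock. For strictly discounted costs we obtain a corresponding expansion with no ergodicity assumption. Finally, we compute the share of the value of the clock that a window captures in a cash management problem.
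\end{abstract}

\medskip
\noindent\textbf{AMS Subject Classification:} 93E20,\;60H10,\;60G52

\section{Introduction}

The value of a stochastic control problem depends on what the controller knows. When the criterion is a recursive cost, defined by a backward stochastic differential equation (BSDE) as in \cite{EPQ}, information enters twice. It determines which controls are available, and it changes the cost of a fixed control (see \cite{Skiadas}).

Time-changed systems contain a special kind of information. They run on an operational time $E_t$, the inverse of a subordinator $D$, and they stand still during the traps created by the jumps of $D$ (see \cite{MS,Kobayashi}). A fixed calendar deadline $T$ therefore becomes a random operational deadline $E_T$, which the controller may or may not know.

The control theory of such systems has developed at the two extremes. Maximum principles were obtained by Nane and Ni \cite{NaneNi} and by Zhang and Chen \cite{ZC1,ZC2}. In \cite{ZC2} the controls use only the past of the clock, and the adjoint processes are projected onto that information. The dynamic programming principle of \cite{ZC3} also lets the controller see the end of the current trap. Partial results on the large time behaviour of the related Hamilton--Jacobi equations with a Caputo derivative are given in \cite{LTY}. At the other extreme, Chen, Ye and Chen \cite{CYC} treat forward-backward systems with L\'evy noise by solving them for each fixed path of $D$. The whole clock is then known at time zero, and in their cash management example the initial control is in general a function of $E_T$. The Hopf--Lax formula of \cite{CDI} likewise averages a classical value over $E_T$.

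This raises a question: \emph{how far ahead must one see the clock in order to do as well as the controller of \cite{CYC}?} Advance knowledge of prices and of their jumps has been valued in \cite{ERZ,ER,BD}. We are not aware of earlier work on a moving window over a random clock.

In this paper, we answer the question over long horizons for the system
\begin{equation}\label{eq:system}
\begin{cases}
dX_t=f(X_t,v(t))dE_t+\sigma(X_t,v(t))dB_{E_t}+\int_{|z|<c}b(X_{t-},v(t),z)\tilde N(dz,dE_t),\\
-dY_t=g(X_t,Y_t,A_t,r(t,\cdot),v(t))dE_t-A_tdB_{E_t}-\int_{|z|<c}r(t,z)\tilde N(dz,dE_t)-dM_t,\\
X_0=x,\qquad Y_T=h(X_T).
\end{cases}
\end{equation}
Here $D$ is $\alpha$-stable, $Y$ is scalar, and $v(t)$ may depend on the clock up to time $t+\delta$. The orthogonal martingale $M$ carries the news about the clock. We impose Lipschitz, boundedness and comparison conditions (Assumption \ref{ass:basic}), and write $V_T^\delta(x)$ for the infimum of $\EE[Y_0]$.

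Let $S_s$ be the value semigroup of the problem without time change. Suppose that $g$ does not depend on $y$ and that this problem is ergodic, in the sense that
\[
S_sw=w+\lambda s,\qquad S_s\big(ph+(1-p)w\big)-w-\lambda s\longrightarrow\Lambda(p)\quad(s\to\infty)
\]
uniformly, for a bounded function $w$ and constants $\lambda$, $\Lambda(p)$. Theorem \ref{thm:arcsine} states that for $0<\theta\leq1$,
\begin{equation}\label{eq:intro}
V_T^{\theta T}(x)-\frac{\lambda T^\alpha}{\Gamma(1+\alpha)}-w(x)\longrightarrow
\EE\Big[\frac{\Lambda(P_\theta)}{P_\theta}\Big],\qquad P_\theta=\Big(1\wedge\frac\theta\xi\Big)^\alpha,
\end{equation}
where $\xi$ has the generalized arcsine law $\mathrm{Beta}(1-\alpha,\alpha)$. The control may enter all the coefficients, and $g$ need not be convex or concave.

An ergodic system needs only a bounded amount of operational time to prepare for its deadline, up to any given accuracy. One might therefore expect a long fixed window to be almost as good as the whole clock. The obstacle is false alarms. A trap that fills the window may still end before $T$, and the controller must prepare for it without knowing whether it will. For additive costs, with $\Lambda$ differentiable at $0$ and not linear on $[0,1]$, Theorem \ref{thm:additive} shows that a window $o(T)$ gains nothing in the limit, and that every $\theta<1$ leaves a positive loss. Theorem \ref{thm:discount} gives the counterpart of \eqref{eq:intro} for strictly discounted costs.

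Section 2 sets up the problem and collects the tools. Section 3 develops the method of alarms and proves the main results. Section 4 returns to the cash management problem of \cite{CYC}.

\section{Problem formulation}

Let $B$ be a $d$-dimensional Brownian motion, $N$ a Poisson random measure with intensity $\Pi(dz)ds$ on $\{|z|<c\}\times\RR_+$, and $D$ a subordinator with $\EE[e^{-yD_s}]=e^{-sy^\alpha}$, $0<\alpha<1$. The three are independent. We write $\tilde N$ for the compensated measure, $(\cF_s)$ for the natural filtration of $(B,N)$, and $(\cD_s)$ for the usual augmentation of that of $D$. The L\'evy measure $\nu$ of $D$ has the tail
\[
\nub(y)=\nu(y,\infty)=y^{-\alpha}/\Gamma(1-\alpha).
\]
Put $E_t=\inf\{s>0:D_s>t\}$ and $\tau=E_T$. The supremum norm on $C_b(\RR^n)$ is $\|\cdot\|$. Constants $C$ never depend on $T$, $\delta$ or $x$.

Fix $\delta\in[0,T]$. At operational time $s$ the window ends at the calendar time
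\[
L_s=(D_s+\delta)\wedge T.
\]
Knowing $E$ on $[0,L_s]$ is the same as knowing $D$ capped at the level $L_s$. We therefore set
\[
\cC_s=\sigma(D_q\wedge L_s:\ q\geq0),
\]
and let $(\cH_s)$ be the usual augmentation of $(\cF_s\vee\cC_s)$. Since $D_s\wedge L_s=D_s\wedge T$, these $\sigma$-fields increase with $s$ and with $\delta$, and $\tau$ is a stopping time. For $\delta=0$ only the past of the clock is known. For $\delta=T$ the clock on $[0,T]$ is known from the start. By independence, $B$ and $N$ remain a Brownian motion and a Poisson random measure for $(\cH_s)$, and also conditionally on $D$.

Let $\cU$ be a nonempty compact subset of a Euclidean space, and let $\cU^\delta_{ad}$ be the set of $\cU$-valued $(\cH_s)$-predictable processes. For $v\in\cU^\delta_{ad}$ we consider, on $[0,\tau]$, the dual system
\begin{equation}\label{eq:dual}
\begin{cases}
dX_s=f(X_s,v_s)ds+\sigma(X_s,v_s)dB_s+\int_{|z|<c}b(X_{s-},v_s,z)\tilde N(dz,ds),\\
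-dY_s=g(X_s,Y_s,A_s,r_s,v_s)ds-A_sdB_s-\int_{|z|<c}r_s(z)\tilde N(dz,ds)-dM_s,\\
X_0=x,\qquad Y_\tau=h(X_\tau).
\end{cases}
\end{equation}
Here $M$ is a square integrable $(\cH_s)$-martingale, null at $0$ and orthogonal to all stochastic integrals against $B$ and $\tilde N$. As in \cite{Kobayashi,CYC}, system \eqref{eq:system} is obtained from \eqref{eq:dual} by putting $s=E_t$, and we take this as its definition. Because $v$ is predictable, $v(t)=v_{E_t}$ uses the clock only up to $D_{E_t-}+\delta\leq t+\delta$. From now on we work in operational time.

\begin{Problem}
Determine, for large $T$, how the value
\[
V^\delta_T(x)=\inf_{v\in\cU^\delta_{ad}}\EE[Y_0]
\]
of the system \eqref{eq:dual} depends on the length $\delta$ of the window.
\end{Problem}

The following assumption is in force throughout Sections 2 and 3.

\begin{Assumption}\label{ass:basic}
(i) $f$, $\sigma$ and $b$ are Lipschitz in $(x,v)$, where $b$ is measurable and is regarded as a map into $L^2(\Pi;\RR^n)$.

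(ii) $g:\RR^n\times\RR\times\RR^d\times L^2(\Pi)\times\cU\to\RR$ is Lipschitz, and continuously differentiable in $(y,a,r)$. Moreover $g_r\geq-1$ $\Pi$-a.e., and $g_y\leq-\mu$ for some $\mu\geq0$.

(iii) $g(x,0,0,0,v)$ is bounded and $h\in C_b(\RR^n)$.
\end{Assumption}

The variable $\tau$ has all exponential moments. Hence \eqref{eq:dual} has a unique solution that is square integrable with every exponential weight. This is the usual contraction argument, with the orthogonal decomposition of martingales in place of their representation; see \cite{PPS} for general filtrations and horizons.

For $\Phi\in C_b(\RR^n)$ and $s\geq0$, let $S_s\Phi(x)$ be the value of the classical problem. That is, in \eqref{eq:dual} we replace $(\cH,\tau,h)$ by $(\cF,s,\Phi)$. We study two regimes.

\begin{Assumption}[Ergodic case]\label{ass:erg}
The driver $g$ does not depend on $y$, so that $\mu=0$. There are $\lambda\in\RR$ and $w\in C_b(\RR^n)$ with $S_sw=w+\lambda s$ for all $s$. With $\varphi=h-w$, for each $p\in[-1,1]$ there is a constant $\Lambda(p)$ such that
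\begin{equation}\label{eq:Psi}
\Psi(s,p):=S_s(w+p\varphi)-w-\lambda s-\Lambda(p)
\end{equation}
tends to zero uniformly on $\RR^n$ as $s\to\infty$.
\end{Assumption}

We speak of \emph{exponential ergodicity} if, in addition, there are $K,\kappa>0$ with
\begin{equation}\label{eq:exp}
\|\Psi(s,p)\|\leq Kpe^{-\kappa s},\qquad s\geq0,\ 0\leq p\leq1.
\end{equation}

\begin{Assumption}[Discounted case]\label{ass:disc}
Assumption \ref{ass:basic} holds with $\mu>0$.
\end{Assumption}

In the discounted case the maps $S_s$, $s>0$, are commuting strict contractions of $C_b(\RR^n)$, by Lemma \ref{lem:dpp} below. They have a unique common fixed point $w$. We then put $\varphi=h-w$, $\lambda=0$, $\Lambda\equiv0$ and define $\Psi$ by \eqref{eq:Psi}. The bound \eqref{eq:exp} holds automatically, with $K=\|\varphi\|$ and $\kappa=\mu$.

\begin{Remark}
Assumption \ref{ass:erg} does not involve the clock. It describes the familiar large time behaviour of periodic parabolic Hamilton--Jacobi--Bellman equations; see \cite{BS}, and \cite{BCCI} for equations with jumps. Here is a sufficient condition, for $g$ independent of $y$. Suppose that $S_1$ is a strict contraction for the oscillation seminorm on a closed $(S_s)$-invariant subspace containing $h$ and the constants. Its fixed point $w$ modulo constants is unique, so $S_sw=w+\lambda s$. The supremum of $S_s(w+p\varphi)-S_sw$ decreases in $s$, its infimum increases, and the gap is at most $K|p|e^{-\kappa s}$. Thus Assumption \ref{ass:erg} and \eqref{eq:exp} hold.
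\end{Remark}

\subsection{Preliminaries}

We recall some facts about $D$ from \cite[Chapter III]{Bertoin}. It crosses each level $y>0$ by a jump, $D_{E_y-}<y<D_{E_y}$ a.s., and its potential density is $t^{\alpha-1}/\Gamma(\alpha)$. For nonnegative $(\cD_s)$-predictable $\zeta_s(y)$, the compensation formula reads
\[
\EE\sum_{s:\Delta D_s>0}\zeta_s(\Delta D_s)=\EE\int_0^\infty\!\!\int_0^\infty\zeta_s(y)\nu(dy)ds.
\]
In particular, for Borel $\psi\geq0$,
\begin{equation}\label{eq:passage}
\EE\big[\psi(E_y,D_{E_y-})\big]=\EE\int_0^{E_y}\psi(s,D_s)\nub(y-D_s)ds.
\end{equation}
It follows that $\EE[\tau]=T^\alpha/\Gamma(1+\alpha)$, and that the relative age of the last trap,
\[
\xi=1-D_{\tau-}/T,
\]
has the Dynkin--Lamperti density $\frac{\sin\pi\alpha}{\pi}a^{-\alpha}(1-a)^{\alpha-1}$ on $(0,1)$.

\begin{Lemma}[Estimates for the clock]\label{lem:clock}
There is $C=C(\alpha)$ such that for all $y,\kappa>0$,
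\[
\EE[e^{-\kappa E_y}]\leq\frac{C}{\kappa y^\alpha},\qquad
\Big|\EE[e^{-\kappa E_y}]-\frac{\nub(y)}\kappa\Big|+\EE\big[e^{-\kappa E_y};\ \Delta D_{E_y}\leq y\big]\leq\frac{C}{(\kappa y^\alpha)^2}.
\]
\end{Lemma}
\begin{proof}
Put $z=\kappa y^\alpha$ and $m=\EE[e^{-\kappa E_y}]$. By \cite{Bingham}, $m$ is the Mittag-Leffler function of order $\alpha$ at $-z$. It equals $1/(\Gamma(1-\alpha)z)+O(z^{-2})$ as $z\to\infty$, see \cite[Chapter 1]{Podlubny}. This gives the bounds on $m$ and $m-\nub(y)/\kappa$, which are trivial for $z\leq1$. By compensation,
\[
\EE\big[e^{-\kappa E_y};\ \Delta D_{E_y}>y\big]=\nub(y)\EE\int_0^{E_y}e^{-\kappa s}ds=\frac{\nub(y)}{\kappa}(1-m).
\]
Subtracting this from $m$ gives the last bound.
\end{proof}

The next lemma is the standard linearization behind the comparison theorem with jumps (see \cite{Royer,QS}). We call $G$ a \emph{weight} if $G_0=1$ and
\[
dG_s=G_{s-}\Big(\beta^0_sds+\beta^1_sdB_s+\int_{|z|<c}\beta^2_s(z)\tilde N(dz,ds)\Big)
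\]
with predictable coefficients such that $\beta^0\leq-\mu$, $\beta^2\geq-1$, and $|\beta^0|$, $|\beta^1|$, $\|\beta^2\|_{L^2(\Pi)}$ are bounded by the Lipschitz constant of $g$. If $g$ does not depend on $y$, we require $\beta^0=0$. A weight is nonnegative. Conditioning on $D$ shows that $\EE\sup_{s\leq\tau}G_s^2\leq4\EE e^{C\tau}<\infty$ and that
\begin{equation}\label{eq:weight}
\EE[G_\rho\mid D]\leq e^{-\mu\rho}\quad\text{for every $\sigma(D)$-measurable time }\rho\leq\tau,
\end{equation}
with equality if $g$ does not depend on $y$.

\begin{Lemma}[Linearization]\label{lem:lin}
Let $\rho\leq\rho'\leq\tau$ be stopping times. Let $Y$ and $Y'$ be square integrable solutions of the backward equation on $[\rho,\rho']$, with the same $(X,v)$ and arbitrary terminal values. There are coefficients on $(\rho,\rho']$, satisfying the bounds above, such that every weight with these coefficients satisfies
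\[
G_\rho(Y_\rho-Y'_\rho)=\EE\big[G_{\rho'}(Y_{\rho'}-Y'_{\rho'})\mid\cH_\rho\big].
\]
In particular, $Y_{\rho'}\geq Y'_{\rho'}$ implies $Y_\rho\geq Y'_\rho$.
\end{Lemma}
\begin{proof}
Take for $(\beta^0,\beta^1,\beta^2)$ the average of $(g_y,g_a,g_r)$ over the segment joining the two solutions. By the product rule and the orthogonality of $M-M'$, the process $G(Y-Y')$ is a local martingale on $[\rho,\rho']$. Its supremum is integrable by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Dynamic programming}

If the length of a time interval and the cost at its end are known at its start, then further news about the clock has no effect on the value. We prove this by Nisio's approximation with step controls \cite{Nisio,Krylov}. For the classical recursive problem with jumps, see \cite{LiPeng}.

\begin{Lemma}[Dynamic programming over a known interval]\label{lem:dpp}
(i) The maps $S_s$ form a monotone semigroup on $C_b(\RR^n)$, the function $(s,x)\mapsto S_s\Phi(x)$ is continuous, and $\|S_s\Phi-S_s\Phi'\|\leq e^{-\mu s}\|\Phi-\Phi'\|$.

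(ii) Let $\rho\leq\rho'\leq\tau$ be $(\cH_s)$-stopping times such that $\ell=\rho'-\rho$ is bounded and $\cH_\rho$-measurable. Let $\Phi=\phi(\zeta,\cdot)$, where $\phi$ is bounded and continuous and $\zeta$ is an $\cH_\rho$-measurable random vector. For $v\in\cU^\delta_{ad}$, let $Y'$ solve the backward equation on $[\rho,\rho']$ with $Y'_{\rho'}=\Phi(X_{\rho'})$. Then
\[
Y'_\rho\geq S_\ell\Phi(X_\rho),
\]
and the difference can be made arbitrarily small in $L^2$ by changing $v$ on $(\rho,\rho']$ only. The same holds for $(\cF_s)$ and arbitrary deterministic times.
\end{Lemma}
\begin{proof}
We use the usual $L^2$ stability estimates for Lipschitz forward and backward equations. They show that the cost is continuous in the horizon, the initial point and $\zeta$, uniformly over controls. They also show that it is continuous under convergence of controls in measure. Linearization gives boundedness, monotonicity and the contraction bound. This proves (i), except for the semigroup property.

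Let $S^u_\ell\Phi$ be the classical cost of the constant control $u\in\cU$, and put $\widehat S_\ell\Phi=\min_uS_\ell^u\Phi$. Both are jointly continuous in $x$ and the parameters, and there is a Borel minimizer because $\cU$ is compact.

Suppose first that $v$ equals an $\cH_\rho$-measurable variable $u$ on $(\rho,\rho']$. Then $Y'_\rho=S^u_\ell\Phi(X_\rho)$. Indeed, the increments of $(B,N)$ after $\rho$ are independent of $\cH_\rho$. If $(X_\rho,u,\ell,\zeta)$ takes finitely many values, the classical solution built from these increments solves the equation in $(\cH_s)$ with $M=0$, and uniqueness applies. The general case follows by stability.

Next divide $(\rho,\rho']$ into $2^m$ equal parts. Consider controls that are constant on each part, with a value measurable at its left endpoint. Backward induction and comparison give
\begin{equation}\label{eq:nisio}
Y'_\rho\geq\big(\widehat S_{\ell2^{-m}}\big)^{2^m}\Phi(X_\rho),
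\end{equation}
with equality when the Borel minimizers are used. These classes of controls increase with $m$. Their union is dense: average a given control over the preceding part and take a nearest point of $\cU$.

Applied to $(\cF_s)$ and deterministic data, this shows that $(\widehat S_{\ell2^{-m}})^{2^m}\Phi$ decreases pointwise to $S_\ell\Phi$. The inequality in (ii) now follows from \eqref{eq:nisio} and density. The approximation statement follows from the equality case and bounded convergence. Finally, applying (ii) on $[0,s]$ and $[s,s+s']$, together with comparison and stability, gives $S_{s+s'}=S_sS_{s'}$.
\end{proof}

By (i), $\Lambda(0)=0$ and $\Lambda$ is Lipschitz with constant $\|\varphi\|$.

\section{The value of foreseeing the clock}

In this section Assumption \ref{ass:erg} or Assumption \ref{ass:disc} holds. For $0<\theta\leq1$, put
\begin{equation}\label{eq:F}
P_\theta=\Big(1\wedge\frac\theta\xi\Big)^\alpha,\qquad F(\theta)=\EE\Big[\frac{\Lambda(P_\theta)}{P_\theta}\Big].
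\end{equation}
In the ergodic case, replacing $g$ by $g-\lambda$ subtracts $\lambda\EE[\tau-s\mid\cH_s]$ from $Y_s$ and leaves $(A,r)$ unchanged. The reason is that integrals against $B$ and $\tilde N$ have mean zero given $D$, so the martingale $\EE[\tau\mid\cH_s]$ is orthogonal to all of them. The value decreases by $\lambda\EE[\tau]$. \emph{We therefore take $\lambda=0$ in Section 3.1 and in all proofs.}

\subsection{The method of alarms}

Let $\delta>0$. A time $s\in(0,\tau]$ is an \emph{alarm} if
\[
\Delta D_s>\delta\wedge(T-D_{s-}),
\]
that is, if a trap begins which fills the whole window. The set $\cA$ of alarms contains $\tau$ and has at most $T/\delta+1$ elements. Define
\[
\varpi(t)=\frac{\nub(T-t)}{\nub(\delta\wedge(T-t))}=\Big(1\wedge\frac{\delta}{T-t}\Big)^\alpha,\qquad0\leq t<T.
\]
Then $\varpi(D_{\tau-})=P_{\delta/T}$. Since $0\leq(\log\varpi)'\leq\alpha/\delta$, we have
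\begin{equation}\label{eq:doubling}
\varpi(t)\leq\varpi(t')\leq e^{\alpha(t'-t)/\delta}\varpi(t),\qquad t\leq t'<T.
\end{equation}
The following lemma says that an alarm at $s$ is the final one with probability $\varpi(D_{s-})$, whatever the controller has seen before it.

\begin{Lemma}[Alarm identity]\label{lem:alarm}
For every $(\cH_s)$-predictable process $Z$ with $Z\geq0$ or $\EE|Z_\tau|<\infty$,
\[
\EE[Z_\tau]=\EE\sum_{s\in\cA}\varpi(D_{s-})Z_s.
\]
\end{Lemma}
\begin{proof}
Both sides define finite measures on the predictable $\sigma$-field. Every $(\cH_s)$-predictable process is indistinguishable from an $(\cF_s\vee\cC_s)$-predictable one on $(0,\infty)$. So it suffices to take $Z_s=\one_{O'}\one_O\one_{\{s>u\}}$ with $u\geq0$, $O'\in\cF_u$ and $O\in\cC_u$. By independence we may omit $O'$.

Write $\one_O=\chi((D_q\wedge L_u)_{q\geq0})$ with $\chi$ bounded and measurable. Set
\[
\zeta_s=\one_{\{s>u\}}\,\chi\Big(\big((D_q\wedge L_u)\one_{\{q<s\}}+L_u\one_{\{q\geq s\}}\big)_{q\geq0}\Big).
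\]
This process is $(\cD_s)$-predictable. If $s>u$ is an alarm, then $D_s>(D_{s-}+\delta)\wedge T\geq L_u$, so $\zeta_s=\one_O$. Thus $Z=\zeta$ on $\cA$. By the compensation formula, the difference of the two sides is
\[
\EE\int_0^\tau\zeta_s\big[\nub(T-D_s)-\varpi(D_s)\nub(\delta\wedge(T-D_s))\big]ds=0.\qedhere
\]
\end{proof}

An alarm cannot be recognized with certainty before it occurs, because only part of its trap is in the window. We let the controller treat the trap at the edge of the window as the next alarm, and revise this plan regularly. Fix $\ell>0$, put $t_0=0$, and define
\[
\eta_j=E_{L_{t_j}},\qquad t_{j+1}=(t_j+\ell)\wedge\eta_j,\qquad j^*=\min\{j:t_j=\tau\}.
\]
Each step has length $\ell$, or increases $D$ by at least $\delta$, or is the last. Hence
\begin{equation}\label{eq:steps}
j^*\leq\tau/\ell+T/\delta+1.
\end{equation}
Let $p_j=\varpi(D_{\eta_j-})$ for $j<j^*$ and $p_j=1$ for $j\geq j^*$, and set
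\[
U_j=S_{\eta_j-t_j}(w+p_j\varphi),\qquad\Phi_j=S_{\eta_j-t_{j+1}}(w+p_j\varphi).
\]
These functions are bounded by $\|w\|+\|\varphi\|$. We have $U_j=S_{t_{j+1}-t_j}\Phi_j$, and $U_j=\Phi_j=h$ for $j\geq j^*$.

The variables $\eta_j$, $p_j$ and $t_{j+1}$ are functions of $t_j$ and of the path $(D_q\wedge L_{t_j})_{q\geq0}$. By induction, $t_j$ is an $(\cH_s)$-stopping time and these variables are $\cH_{t_j}$-measurable. The $t_j$ are also $(\cD_s)$-stopping times, since $\eta_j$ is a first passage time.

If $s>t_j$ is an alarm, then $D_s>L_{t_j}$ and so $\eta_j\leq s$. Consequently no alarm is skipped. Moreover, if $\eta_j$ is an alarm and $t_{j+1}<\eta_j$, then $\eta_{j+1}=\eta_j$. We divide the steps $j<j^*$ into three types, and attach an error $\Delta_j\in C_b(\RR^n)$ to each.
\begin{itemize}
\item[(a)] $\eta_j\notin\cA$. Put $\Delta_j=\Psi(\eta_{j+1}-t_{j+1},p_{j+1})-\Psi(\eta_j-t_{j+1},p_j)$.
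\item[(b)] $\eta_j\in\cA$ and $t_{j+1}<\eta_j$. Put $\Delta_j=0$.
\item[(c)] $\eta_j\in\cA$ and $t_{j+1}=\eta_j$. Put $\Delta_j=\one_{\{t_{j+1}<\tau\}}\Psi(\eta_{j+1}-t_{j+1},p_{j+1})$.
\end{itemize}
The alarms are exactly the right endpoints of the steps of type (c). In a step of type (a) we have $T-D_{t_j}>\delta$, $\eta_j<\tau$ and $\Delta D_{\eta_j}\leq\delta$.

\begin{Lemma}[Decomposition of the value]\label{lem:decomp}
For $0<\delta\leq T$, $\ell>0$ and $x\in\RR^n$,
\[
\Big|V_T^\delta(x)-w(x)-F(\delta/T)-\EE\big[\Psi(\eta_0,p_0)(x)\big]\Big|\leq\EE\sum_{j<j^*}e^{-\mu t_j}\|\Delta_j\|.
\]
\end{Lemma}
\begin{proof}
Fix $v\in\cU^\delta_{ad}$. Let $Y^j$ solve the backward equation on $[t_j,t_{j+1}]$ with terminal value $\Phi_j(X_{t_{j+1}})$. By Lemma \ref{lem:dpp},
\[
e_j:=Y^j_{t_j}-U_j(X_{t_j})\geq0.
\]
Apply Lemma \ref{lem:lin} to $Y$ and $Y^j$ on each step, and let $G$ be the weight obtained by joining the coefficients. Then
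\[
\EE\big[G_{t_j}(Y_{t_j}-U_j(X_{t_j})-e_j)\big]=\EE\big[G_{t_{j+1}}(Y_{t_{j+1}}-\Phi_j(X_{t_{j+1}}))\big].
\]
For $j\geq j^*$ we have $Y_{t_j}=U_j(X_{t_j})$. Summing over $j$, with dominated convergence justified by \eqref{eq:steps}, we obtain
\begin{equation}\label{eq:telescope}
\EE[Y_0]=\EE[U_0(x)]+\EE\sum_{j<j^*}G_{t_{j+1}}(U_{j+1}-\Phi_j)(X_{t_{j+1}})+\EE\sum_{j<j^*}G_{t_j}e_j.
\end{equation}

Let $I_j$ be the indicator that step $j$ has type (c). In that case $\Phi_j=w+p_j\varphi$. Inspecting the three types and using \eqref{eq:Psi}, we find
\begin{align*}
U_0&=w+\Lambda(p_0)+\Psi(\eta_0,p_0),\\
U_{j+1}-\Phi_j&=I_j\big(\one_{\{t_{j+1}=\tau\}}-p_j\big)\varphi+d_j+\Delta_j,
\end{align*}
where $d_j=\one_{\{j+1<j^*\}}\Lambda(p_{j+1})-\Lambda(p_j)+I_j\Lambda(p_j)$. We insert the three terms into \eqref{eq:telescope} in turn.

Almost surely, $X$ and $G$ do not jump at the jump times of $D$. So the first term contributes
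\[
\EE\sum_{s\in\cA}\big(\one_{\{s=\tau\}}-\varpi(D_{s-})\big)G_{s-}\varphi(X_{s-}),
\]
which is zero by Lemma \ref{lem:alarm}.

The numbers $d_j$ vanish in the discounted case. In the ergodic case they are functions of $D$, and $\EE[G_{t_{j+1}}\mid D]=1$. Together with $\Lambda(p_0)$, they contribute
\[
\EE\Big[\Lambda(p_0)+\sum_{j<j^*}d_j\Big]=\EE\sum_{s\in\cA}\Lambda(\varpi(D_{s-}))=F(\delta/T).
\]
The last equality is Lemma \ref{lem:alarm} with $Z_s=\one_{\{s\leq\tau\}}\Lambda(\varpi(D_{s-}))/\varpi(D_{s-})$.

By \eqref{eq:weight}, the contribution of the $\Delta_j$ is at most $\EE\sum_{j<j^*}e^{-\mu t_j}\|\Delta_j\|$ in absolute value.

It remains to consider the last sum in \eqref{eq:telescope}. It is nonnegative for every control, which gives the lower bound for $V^\delta_T$. For the upper bound, use Lemma \ref{lem:dpp} to choose $v$ successively on the steps so that $\|e_j\|_{L^2}\leq\varepsilon2^{-j}$. The sum is then at most $2\varepsilon\|\sup_{s\leq\tau}G_s\|_{L^2}$, and this norm is bounded uniformly in $v$. Let $\varepsilon\to0$.
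\end{proof}

The right-hand side in Lemma \ref{lem:decomp} involves only the clock and the classical problem. The number of steps grows with $T$. We bound the sum by comparing the error of each step with the probability that it is the last one.

\begin{Lemma}[Total error]\label{lem:error}
Suppose that \eqref{eq:exp} holds, $1\leq\delta\leq T$ and $\ell=1$. Then, with $C=C(\alpha,K,\kappa,\mu)$,
\[
\EE\|\Psi(\eta_0,p_0)\|\leq CT^{-\alpha},\qquad
\EE\sum_{j<j^*}e^{-\mu t_j}\|\Delta_j\|\leq C\delta^{-\alpha}\EE[e^{-\mu\tau}].
\]
\end{Lemma}
\begin{proof}
We work on $\{j<j^*\}$. Write $R_j=T-D_{t_j}$, and let $\EE_j$, $\PP_j$ denote conditioning on $\cD_{t_j}$. By the strong Markov property, $\eta_j-t_j$ is conditionally distributed as $E_{\delta\wedge R_j}$. Hence \eqref{eq:exp}, \eqref{eq:doubling} and Lemma \ref{lem:clock} give
\begin{equation}\label{eq:restart}
\EE_j\|\Psi(\eta_j-t_j,p_j)\|\leq C\varpi(D_{t_j})(\delta\wedge R_j)^{-\alpha}=CR_j^{-\alpha}.
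\end{equation}
For $j=0$ this is the first assertion. If $R_j\leq\delta$, then $\eta_j=\tau$ and $\Delta_j=0$. Suppose from now on that $R_j>\delta$.

In a step of type (a), we have $D_{\eta_j}\leq D_{t_j}+2\delta$ and hence $D_{\eta_{j+1}-}\leq D_{t_j}+3\delta$. By \eqref{eq:doubling}, both $p_j$ and $p_{j+1}$ are at most $e^3(\delta/R_j)^\alpha$. Also $\eta_{j+1}\geq\eta_j$ and $t_{j+1}\leq t_j+1$. Lemma \ref{lem:clock} yields
\[
\EE_j\big[\|\Delta_j\|;\ \text{type (a)}\big]\leq C\Big(\frac{\delta}{R_j}\Big)^\alpha\EE\big[e^{-\kappa E_\delta};\ \Delta D_{E_\delta}\leq\delta\big]\leq C\delta^{-\alpha}R_j^{-\alpha}.
\]

For type (c), apply \eqref{eq:restart} at $t_{j+1}$ and then the compensation formula:
\begin{align*}
\EE_j\big[\|\Delta_j\|;\ \text{type (c)}\big]
&\leq C\,\EE_j\big[R_{j+1}^{-\alpha};\ \Delta D_{t_{j+1}}>\delta,\ t_{j+1}<\tau\big]\\
&\leq C\,\EE_j\int_{t_j}^{t_{j+1}}\!\!\int_{\delta<y<T-D_s}(T-D_s-y)^{-\alpha}\nu(dy)ds.
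\end{align*}
For $R>\delta$, splitting the integral at $R/2$ gives
\[
\int_\delta^R(R-y)^{-\alpha}\nu(dy)\leq C\big(\delta^{-\alpha}R^{-\alpha}+R^{-2\alpha}\big)\leq C\delta^{-\alpha}R^{-\alpha}.
\]
For $t_j\leq s<t_{j+1}$, the number $R=T-D_s$ is at least $R_j-\delta$. If it also exceeds $\delta$, it is at least $R_j/2$. Since the step has length at most $1$, we conclude that
\begin{equation}\label{eq:onestep}
\EE_j\|\Delta_j\|\leq C\delta^{-\alpha}R_j^{-\alpha}.
\end{equation}

On the other hand, a jump larger than $R_j$ during the step makes it the last step. By compensation and $\delta\geq1$,
\[
\PP_j(t_{j+1}=\tau)\geq\nub(R_j)\EE[1\wedge E_\delta]\geq\nub(R_j)\EE[1\wedge E_1].
\]
Thus $\EE_j\|\Delta_j\|\leq C\delta^{-\alpha}\PP_j(t_{j+1}=\tau)$ by \eqref{eq:onestep}. Exactly one step is the last, and it starts no earlier than $\tau-1$. Therefore
\[
\EE\sum_{j<j^*}e^{-\mu t_j}\|\Delta_j\|\leq C\delta^{-\alpha}\EE\sum_{j<j^*}e^{-\mu t_j}\one_{\{t_{j+1}=\tau\}}\leq Ce^{\mu}\delta^{-\alpha}\EE[e^{-\mu\tau}].\qedhere
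\]
\end{proof}

\subsection{Main results}

In the ergodic case, define the centred value
\[
\bar V_T^\delta(x)=V^\delta_T(x)-\frac{\lambda T^\alpha}{\Gamma(1+\alpha)}-w(x).
\]

\begin{Theorem}[Arcsine law]\label{thm:arcsine}
Let Assumptions \ref{ass:basic} and \ref{ass:erg} hold, and let $F$ be given by \eqref{eq:F}.

(i) For each $\theta\in(0,1]$, we have $\|\bar V_T^{\theta T}-F(\theta)\|\to0$ as $T\to\infty$.

(ii) If \eqref{eq:exp} holds, there is $C=C(\alpha,K,\kappa)$ such that
\[
\|\bar V^\delta_T-F(\delta/T)\|\leq C\delta^{-\alpha}\qquad\text{for all }1\leq\delta\leq T.
\]
\end{Theorem}
\begin{proof}
Part (ii) follows from Lemmas \ref{lem:decomp} and \ref{lem:error}.

For (i), put $\omega(u)=\sup\{\|\Psi(s,p)\|:s\geq u,\ 0\leq p\leq1\}$. The map $\Psi$ is Lipschitz in $p$, uniformly in $s$. Hence $\omega$ is bounded and $\omega(u)\to0$ as $u\to\infty$. We apply Lemma \ref{lem:decomp} with $\delta=\theta T$ and $\ell=\varepsilon\delta^\alpha$, where $0<\varepsilon<1$.

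The term $\Psi(\eta_0,p_0)$ and the errors of type (c) have total norm at most
\[
\sum_{s\in\{0\}\cup(\cA\setminus\{\tau\})}\omega(E_{L_s}-s).
\]
There are at most $1/\theta+1$ terms. By self-similarity, their arguments are $T^\alpha$ times strictly positive variables whose joint law does not depend on $T$. So the expectation of this sum tends to zero.

A step of type (a) satisfies
\[
\|\Delta_j\|\leq2\omega(\ell)+2\omega(0)\one_{\{\eta_j-t_j\leq2\ell,\ \eta_j\notin\cA\}}.
\]
By Lemma \ref{lem:clock} with $\kappa=1/\ell$, the event in the indicator has probability at most $C\varepsilon^2$ given $\cD_{t_j}$. By \eqref{eq:steps}, $\EE[j^*]\leq C_\theta/\varepsilon$, where $C_\theta$ depends only on $\alpha$ and $\theta$. The expected total error of type (a) is therefore at most
\[
C_\theta\big(2\omega(\varepsilon\delta^\alpha)/\varepsilon+C\omega(0)\varepsilon\big).
\]
Let $T\to\infty$ and then $\varepsilon\to0$.
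\end{proof}

The proof also identifies a rule that attains the value up to these errors. At time $t_j$, solve the classical problem with horizon $\eta_j-t_j$ and terminal cost $p_jh+(1-p_j)w$ to sufficient accuracy, and follow that solution until $t_{j+1}$.

For additive costs we can include all windows, down to $\delta=0$.

\begin{Theorem}[How far ahead one must see]\label{thm:additive}
Let Assumptions \ref{ass:basic} and \ref{ass:erg} hold, with $g=g(x,v)$.

(i) For $0<\theta<1$, the loss $V_T^{\theta T}-V_T^T$ converges uniformly to $F(\theta)-\Lambda(1)\geq0$. The limit is zero if and only if $\Lambda$ is linear on $[0,1]$.

(ii) Suppose that $\Lambda$ is differentiable at $0$, and put $F(0)=\Lambda'(0)$. Then
\[
\sup_{0\leq\delta\leq T}\|\bar V_T^\delta-F(\delta/T)\|\longrightarrow0\qquad(T\to\infty).
\]
In particular, $\|V_T^0-V_T^\delta\|\to0$ whenever $\delta=o(T)$.
\end{Theorem}
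\begin{proof}
(i) The convergence follows from Theorem \ref{thm:arcsine}, since $F(1)=\Lambda(1)$. The function $p\mapsto S_s(w+p\varphi)(x)$ is an infimum of affine functions, so $\Lambda$ is concave. As $\Lambda(0)=0$, we have $\Lambda(p)/p\geq\Lambda(1)$ for $0<p<1$. Equality at one such point forces $\Lambda$ to be linear on $[0,1]$. Since $\PP(P_\theta<1)>0$, the claim follows.

(ii) The cost of a control is now $\EE[\int_0^\tau g(X_s,v_s)ds+h(X_\tau)]$, whatever the filtration. Hence $V_T^\delta$ is nonincreasing in $\delta$. The function $F$ is continuous on $[0,1]$. By monotonicity, it suffices to prove convergence, uniformly in $x$, for each fixed value of $\delta/T$. Only $\delta=0$ remains. Since $V_T^0\geq V_T^{\theta T}$ for all $\theta>0$, we already know that $\liminf_T\inf_x\bar V^0_T(x)\geq\Lambda'(0)$.

For an $(\cF_s)$-predictable control on $[0,\infty)$, write
\[
Q_s(\Phi)=\EE\Big[\int_0^sg(X_u,v_u)du+\Phi(X_s)\Big].
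\]
By Lemma \ref{lem:dpp} and $S_sw=w$, the function $s\mapsto Q_s(w)$ is nondecreasing. By the same lemma on successive unit intervals, we can choose the control so that $Q_s(w)\leq w(x)+\varepsilon$ for all integers $s$, and hence for all $s$. For $0<q\leq1$,
\[
Q_s(h)=\Big(1+\frac1q\Big)Q_s(w)-\frac1qQ_s(w-q\varphi)\leq\Big(1+\frac1q\Big)(w(x)+\varepsilon)-\frac1qS_s(w-q\varphi)(x).
\]
This control is admissible for $\delta=0$ and independent of $\tau$. Integrating over the law of $\tau$ and letting $\varepsilon\to0$, we get
\[
\bar V^0_T(x)\leq-\frac{\Lambda(-q)}{q}+\frac1q\EE\|\Psi(\tau,-q)\|.
\]
Let $T\to\infty$ and then $q\to0$. This gives $\limsup_T\sup_x\bar V_T^0(x)\leq\Lambda'(0)$.
\end{proof}

With discounting, only an alarm near the start matters, and $P_\theta$ is replaced by the constant $\theta^\alpha$.

\begin{Theorem}[Discounted costs]\label{thm:discount}
Let Assumption \ref{ass:disc} hold, and let $w$ be the fixed point of $(S_s)$. There is $C=C(\alpha,\mu,\|h-w\|)$ such that, for $1\leq\delta\leq T$ and $\theta=\delta/T$,
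\[
\Big\|\Gamma(1-\alpha)T^\alpha\big(V^\delta_T-w\big)-\theta^{-\alpha}\int_0^\infty\Big[S_s\big(\theta^\alpha h+(1-\theta^\alpha)w\big)-w\Big]ds\Big\|\leq C\delta^{-\alpha}.
\]
\end{Theorem}
\begin{proof}
Here $F=0$, $\eta_0=E_\delta$ and $\varpi(0)=\theta^\alpha$. By Lemmas \ref{lem:decomp}, \ref{lem:error} and \ref{lem:clock},
\[
\big\|V_T^\delta-w-\EE[\Psi(\eta_0,p_0)]\big\|\leq C\delta^{-\alpha}T^{-\alpha}.
\]
By \eqref{eq:exp}, \eqref{eq:doubling} and Lemma \ref{lem:clock}, the event $\{\Delta D_{\eta_0}\leq\delta\}$ contributes at most $C\theta^\alpha\delta^{-2\alpha}=C\delta^{-\alpha}T^{-\alpha}$ to this expectation. By compensation, its complement contributes
\[
\nub(\delta)\int_0^\infty\EE\big[\one_{\{D_s<\delta\}}\Psi(s,\varpi(D_s))\big]ds.
\]
Lemma \ref{lem:dpp}(i) and \eqref{eq:doubling} give
\[
\big\|\one_{\{D_s<\delta\}}\Psi(s,\varpi(D_s))-\Psi(s,\theta^\alpha)\big\|\leq C\theta^\alpha e^{-\mu s}\big(1\wedge(D_s/\delta)\big).
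\]
Moreover $\EE[1\wedge(D_s/\delta)]\leq2\EE[1-e^{-D_s/\delta}]\leq2s\delta^{-\alpha}$. Hence $V^\delta_T-w$ differs from $\nub(\delta)\int_0^\infty\Psi(s,\theta^\alpha)ds$ by at most $C\delta^{-\alpha}T^{-\alpha}$. Divide by $\nub(T)=\theta^\alpha\nub(\delta)$.
\end{proof}

\begin{Example}
Let $h$ be smooth, $\mathbb Z^n$-periodic and nonconstant, and let $\cU$ be the closed ball of radius $\sup|\nabla h|$ about the origin. Take $dX_s=v_sds+dB_s$ and $g=\frac12|v|^2+\gamma\chi(a)$. Here $\gamma\in\RR$, and $\chi$ is a Lipschitz $C^1$ function equal to $\frac12|a|^2$ on $\cU$. For $\gamma\neq1$ and $|p|\leq1$, the function
\[
u(s,x)=\frac1{\gamma-1}\log\EE\big[e^{(\gamma-1)ph(x+B_s)}\big]
\]
has its gradient in $\cU$ and solves the Bellman equation $\partial_su=\frac12\Delta u+\frac{\gamma-1}2|\nabla u|^2$. By It\^o's formula and comparison, $u(s,\cdot)=S_s(ph)$. Exponential mixing of Brownian motion on the torus gives Assumption \ref{ass:erg} and \eqref{eq:exp}, with $w=0$ and $\lambda=0$. We obtain
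\[
F(\theta)=\EE\Big[\frac{1}{(\gamma-1)P_\theta}\log\int_{[0,1]^n}e^{(\gamma-1)P_\theta h(x)}dx\Big].
\]
For $\gamma<1$ this is strictly decreasing in $\theta$. For $\gamma>1$ it is strictly increasing, so a longer window \emph{raises} the optimal cost. This is a preference for late resolution of uncertainty, of the kind studied in \cite{Skiadas}. In particular, the sign in Theorem \ref{thm:additive}(i) does not extend to all recursive costs.

For $\gamma=1$ the Bellman equation is the heat equation. Take $h(x)=\cos2\pi x_1$ and $\delta=T$. Then $\Lambda=0$ and all $\Delta_j$ vanish, so Lemma \ref{lem:decomp} gives $\bar V_T^T-F(1)=\EE[e^{-2\pi^2\tau}]h$. This has exact order $T^{-\alpha}$. Hence the exponent in Theorem \ref{thm:arcsine}(ii) cannot be improved.
\end{Example}

\section{Application to a cash management problem}

We return to the example of \cite[Section 4]{CYC}, with constant coefficients. In operational time, the cash position $X$ and the utility $Y$ satisfy
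\begin{equation}\label{eq:cash}
\begin{cases}
dX_s=(-\mu_1X_s+\beta_1v_s)ds+\sigma_0v_sdB_s+\int_{|z|<c}b_0(z)v_s\tilde N(dz,ds),\\
-dY_s=(-\mu Y_s+\mu_2X_s+\beta_2v_s)ds-A_sdB_s-\int_{|z|<c}r_s(z)\tilde N(dz,ds)-dM_s,\\
X_0=x_0,\qquad Y_\tau=X_\tau.
\end{cases}
\end{equation}
Here $\mu_1,\mu_2,\beta_1,\beta_2,\sigma_0>0$, $b_0\in L^2(\Pi)$ and $\mu\geq0$. Up to the normalization of the driver, the model of \cite{CYC} has $\mu=\mu_1$ and $\delta=T$. Let $\kappa_0\in\RR$ be the benchmark rate of capital injection.

\begin{Problem}\label{prob:cash}
Subject to \eqref{eq:cash}, minimize
\[
J(v)=\EE\Big[\frac12\int_0^\tau(v_s-\kappa_0)^2ds-Y_0\Big]
\]
over real $(\cH_s)$-predictable $v$ with $\EE\int_0^\tau v_s^2ds<\infty$. Denote the minimum by $V^\delta_T$.
\end{Problem}

The data are unbounded, so we treat this problem directly. Put
\[
k=\mu+\mu_1,\qquad c_0=\beta_2+\beta_1\mu_2/k,\qquad c_1=\beta_1(1-\mu_2/k),
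\]
and let $m_s$ be the $(\cH_s)$-predictable projection of $e^{-k(\tau-s)^+}$.

\begin{Proposition}\label{prop:cash}
The optimal strategy of Problem \ref{prob:cash} is $u_s=\kappa_0+e^{-\mu s}(c_0+c_1m_s)$. If $\mu_2=k$, the value does not depend on $\delta$. If $\mu_2\neq k$, then for $0<\theta<1$,
\begin{equation}\label{eq:share}
\lim_{T\to\infty}\frac{V_T^0-V_T^{\theta T}}{V_T^0-V_T^T}=
\begin{cases}\theta^\alpha,&\mu>0,\\ \EE[P_\theta],&\mu=0.\end{cases}
\end{equation}
\end{Proposition}
\begin{proof}
We have $\EE[Y_0]=\EE[e^{-\mu\tau}X_\tau+\int_0^\tau e^{-\mu s}(\mu_2X_s+\beta_2v_s)ds]$. Solve the forward equation and condition on $D$ to remove the stochastic integrals. Up to a term that depends on neither $v$ nor $\delta$, the result is
\[
\EE\int_0^\tau v_se^{-\mu s}\big(c_0+c_1e^{-k(\tau-s)}\big)ds=\EE\int_0^\tau v_se^{-\mu s}(c_0+c_1m_s)ds.
\]
Pointwise minimization gives $u$. The terms of $J(u)$ that are affine in $m$ have expectations independent of $\delta$. Therefore
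\begin{equation}\label{eq:W}
V_T^0-V_T^\delta=\frac{c_1^2}{2}(W^\delta-W^0),\qquad W^\delta=\EE\int_0^\tau e^{-2\mu s}m_s^2ds.
\end{equation}

For $R>0$ define
\[
\hat m=\EE\big[e^{-kE_R}\mid(D_q\wedge\delta\wedge R)_{q\geq0}\big],\qquad H(R,\delta)=\EE[\hat m^2]/\nub(R).
\]
By Jensen's inequality and Lemma \ref{lem:clock}, $H$ is bounded. For almost every $s$ we have $m_s=\EE[e^{-k(\tau-s)^+}\mid\cC_s]$. The Markov property of $D$ at $s$, followed by \eqref{eq:passage}, gives
\begin{equation}\label{eq:W2}
W^\delta=\EE\int_0^\tau e^{-2\mu s}H(T-D_s,\delta)\nub(T-D_s)ds=\EE\big[e^{-2\mu\tau}H(T\xi,\delta)\big].
\end{equation}

We now find the limit of $H$ as $R\to\infty$. If $\delta\geq R$, then $\hat m=e^{-kE_R}$ and $H\to1/(2k)$ by Lemma \ref{lem:clock}. Suppose instead that $\delta/R\to\vartheta\in(0,1)$. The part of $\hat m$ that comes from the event $\{E_R=E_\delta\}$ is
\[
\check m=e^{-kE_\delta}\frac{\nub(R-D_{E_\delta-})}{\nub(\delta-D_{E_\delta-})}.
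\]
By \eqref{eq:passage}, for $i=1,2$,
\[
\frac{\EE[\check m^i]}{\nub(R)}=\int_0^\infty e^{-iks}\EE\Big[\one_{\{D_s<\delta\}}\frac{\nub(R-D_s)}{\nub(R)}\Big(\frac{\delta-D_s}{R-D_s}\Big)^{\alpha(i-1)}\Big]ds\longrightarrow\frac{\vartheta^{\alpha(i-1)}}{ik}.
\]
Dominated convergence applies because the expression in square brackets is at most $(1-\delta/R)^{-\alpha}$. By Lemma \ref{lem:clock}, $\EE[\hat m]/\nub(R)\to1/k$ as well. Since $0\leq\hat m^2-\check m^2\leq2(\hat m-\check m)$, it follows that $H\to\vartheta^\alpha/(2k)$.

If $\mu=0$, then \eqref{eq:W2} and bounded convergence give $W^{\theta T}/W^T\to\EE[P_\theta]$. If $\mu>0$, then for $0<\varepsilon<1$, by \eqref{eq:passage} and Lemma \ref{lem:clock},
\[
\EE\big[e^{-2\mu\tau};\ \xi\geq1-\varepsilon\big]=\int_0^\infty e^{-2\mu s}\EE\big[\one_{\{D_s\leq\varepsilon T\}}\nub(T-D_s)\big]ds\sim\frac{\nub(T)}{2\mu}\sim\EE[e^{-2\mu\tau}].
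\]
So $\xi\to1$ in probability under the probability measure with density proportional to $e^{-2\mu\tau}$, and \eqref{eq:W2} gives $W^{\theta T}/W^T\to\theta^\alpha$. In both cases $W^0\leq W^{\theta T}$ for every $\theta$, by Jensen's inequality. Letting $\theta\to0$ shows that $W^0/W^T\to0$. Now \eqref{eq:share} follows from \eqref{eq:W}.
\end{proof}

Without discounting, the share captured by a short window changes its form at $\alpha=1/2$. Integrating against the density of $\xi$ gives, as $\theta\to0$,
\[
\EE[P_\theta]\sim
\begin{cases}
\dfrac{\Gamma(1-2\alpha)}{\Gamma(1-\alpha)^2}\,\theta^\alpha,&\alpha<1/2,\\[2mm]
\dfrac1\pi\sqrt\theta\,\log\dfrac1\theta,&\alpha=1/2,\\[2mm]
\dfrac{\alpha\sin\pi\alpha}{\pi(1-\alpha)(2\alpha-1)}\,\theta^{1-\alpha},&\alpha>1/2.
\end{cases}
\]
For $\alpha=1/2$ the share is exactly $\frac2\pi\big(\arcsin\sqrt\theta+\sqrt\theta\,\operatorname{artanh}\sqrt{1-\theta}\big)$. In this case, over a long horizon, a manager who sees one tenth of the horizon ahead obtains about $57\%$ of the value of the whole clock if $\mu=0$, and about $32\%$ if $\mu>0$.

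\end{document}
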